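# Adaptive Neyman Tests for Local Trends without Conditions on Jump Sizes or Spacings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test for a smooth trend added to a step signal with at most $K$ unknown change points, assuming independent Gaussian errors and a given bound $K$. Jia, Zhang and Tang derived the Gumbel null limit of an adaptive Neyman statistic under conditions on the sizes and spacings of the jumps. We show that, with a different initial segmentation, the same limit holds uniformly over all step signals when $K=n^{o(1)}$. For $K=n^a$, $0<a<1/2$, the limit is shifted by $\log(1-2a)$, and the shift can occur even when the change points are known. For $d$ sequences with common change points and unknown variances, we construct a likelihood ratio version with finite-sample level for every $d$ and every $K\le n/32$. It has the same null limits however $d$ grows. It attains the exact adaptive detection constant over polynomial ranges of the number $m$ of trend frequencies, provided that $K\log n=o(\sqrt m)$. Lower bounds show that the threshold $K\approx\sqrt m$ is sharp up to logarithms for every $d$.

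*Key words and phrases:* Adaptive Neyman test, Change points, Darling–Erdős theorem, Minimax testing, Moment matching.

## 1. Introduction

DNA copy number profiles are usually modelled as step functions observed with noise. The measurements often contain slow waves as well, which a segmentation algorithm may report as jumps (Olshen et al., 2004; Diskin et al., 2008). It is therefore useful to test for such a trend before choosing a model.

Jia, Zhang and Tang (2024), henceforth JZT, proposed a test for this purpose. They select change points by the Lasso, refit, and apply the adaptive Neyman statistic to the residuals. Their main theorem gives a Gumbel null limit under conditions that bound the jumps from below and keep the change points apart. The conditions matter: in their simulations, a selection that tends to miss a change point raises the size of a nominal 5% test to 0.788. Their extension to $d$ sequences needs $d$ fixed, and they leave large $d$, including fixed $n$ with large $d$, as an open problem.

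Under the null hypothesis the change points are only nuisance parameters, and we show that they need not be located. Given Gaussian errors and an upper bound $K$ on their number, our contributions are as follows.

(i) We change only the initial segmentation in the procedure of JZT and obtain their limit uniformly over all step signals with $K=n^{o(1)}$. We find the limit for $K=n^a$, $a<1/2$, and show that the range $n^{o(1)}$ cannot be enlarged to a positive power of $n$, even with known change points.

(ii) We give a likelihood ratio version for $d$ sequences with unknown variances. It has finite-sample level whenever $K\le n/32$, and the limits in (i) hold for it without any restriction on $d$.

(iii) We bound the power of both tests and prove lower bounds for all tests. For trends with $m$ frequencies, $m$ a power of $n$, the unknown change points cost nothing when $K\log n=o(\sqrt m)$. They determine the detection boundary once $K$ exceeds $\sqrt m$ by a power of $n$.

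Section 2 sets out the model and the earlier results. Section 3 states our theorems, and Section 4 discusses their limitations. All proofs are in the Supplementary Material at the end.

## 2. Review of existing works

We observe
$$
y_i=\mu_i+f_i+\sigma_i\varepsilon_i\in\mathbb R^n,\qquad i=1,\dots,d, \tag{2.1}
$$
where the $\varepsilon_i$ are independent $N(0,I_n)$ vectors and the $\sigma_i>0$ are unknown. For $S\subset\{1,\dots,n-1\}$, let $V_S$ be the space of vectors $v$ with $v(j+1)=v(j)$ for $j\notin S$, and let $P_S$ be the orthogonal projection onto it. Write $\mu\in\mathcal M_K$ if all $\mu_i$ belong to one $V_S$ with $|S|\le K$. Throughout, $K\ge1$. The trends lie in
$$
F_m=\operatorname{span}\{\cos(2\pi lj/n),\ \sin(2\pi lj/n):1\le l\le m\},\qquad F_0=\{0\},
$$
with $m$ unknown. The null hypothesis is $H_0:f=0,\ \mu\in\mathcal M_K$.

For $d=1$ and a selected set $\widehat S$, let $\widehat\varepsilon=(I-P_{\widehat S})y$. Let $\widehat\varepsilon^*_1,\dots,\widehat\varepsilon^*_{n'}$, $n'=2\lfloor(n-1)/2\rfloor$, be its coefficients in the orthonormal cosine and sine basis, ordered by frequency. Let $\widehat\sigma^2$ be the sample variance of those with index above $\lfloor n/4\rfloor$. The statistic of JZT is
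$$
T_n=\mathcal N_n\Big(\max_{k\le n'}\frac{\sum_{j\le k}(\widehat\varepsilon_j^{*2}-\widehat\sigma^2)}{\widehat\sigma^2\sqrt{2k}}\Big), \tag{2.2}
$$
where
$$
\mathcal N_n(t)=t\sqrt{2\log\log n}-2\log\log n-\tfrac12\log\log\log n+\tfrac12\log(4\pi).
$$
We have omitted the Nyquist frequency, which does not affect the limits. JZT prove $P(T_n\le x)\to\exp(-e^{-x})$ under their conditions (C1)–(C6), with $\widehat S$ chosen by the Lasso.

The statistic goes back to Fan (1996) and Fan and Huang (2001), and its limit to Darling and Erdős (1956); see Horváth (1993) for the multivariate form. Baraud, Huet and Laurent (2003) give finite-sample adaptive tests when the null hypothesis is a known linear space. Without nuisance jumps, the $\log\log n$ price of adaptation is due to Spokoiny (1996), and sharp constants are treated by Ingster and Suslina (2003).

Several papers address neighbouring problems. Frick, Munk and Sieling (2014) give multiscale inference for the number of jumps. Heinrichs and Mies (2026) test for at most a fixed number of jumps under nonstationary noise. Pein (2021) estimates a step function with a smooth disturbance, and Liu et al. (2025) test for autocorrelation under mean shifts. As far as we know, none of them gives a uniform null limit or a detection boundary for trends in (2.1).

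Our lower bounds use moment matching, as developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The closest results are those of Carpentier and Verzelen (2019), who found a term of order $k/\log k$ in testing $k$-sparsity, and of Canonne et al. (2022) on testing histograms. There the alternative is not required to be smooth. Here it may differ from a step signal only by a band-limited trend, possibly a single known sinusoid, and this calls for a different construction.

## 3. Proposed methods

For $0\le a<1/2$ put
$$
\mathcal E_a(x)=\exp\{-(1-2a)e^{-x}\},
$$
so that $\mathcal E_0$ is the limit in JZT. The quantities $K$, $d$, $\mu$ and $\sigma_i$ may depend on $n$.

### 3.1 Trend testing for a single sequence

Let $G=\lceil K\log^2n\rceil$ and $\mathcal G=\{\lfloor ln/G\rfloor:1\le l<G\}$. We select
$$
\widehat S=\mathcal G\cup S',\qquad S'\in\arg\min_{|S|\le K}\|(I-P_{\mathcal G\cup S})y\|^2. \tag{3.3}
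$$
Dynamic programming computes this in $O(Kn^2)$ operations. The grid overfits on purpose. It removes a number of degrees of freedom of order $G$ from the low frequencies, whereas missed or misplaced jumps return only $O(K\log n)$. Thus the frequencies that selection errors could distort no longer contribute to the maximum.

**Theorem 1.** *Let $d=1$ and $\log K/\log n\to a\in[0,1/2)$. Compute $T_n$ from (2.2) and (3.3).*

*(a) Under $H_0$,*
$$
\sup_{\mu\in\mathcal M_K,\ \sigma>0}\ \sup_x\big|P(T_n\le x)-\mathcal E_a(x)\big|\to0 .
$$

*(b) Suppose instead that $f=0$, the change points of $\mu$ are the $G-1=n^{a+o(1)}$ points of $\mathcal G$, and the residuals are computed from this true set. Then the limit is again $\mathcal E_a$.*

*(c) For fixed $m$, $T_n\to\infty$ in probability, uniformly over $\mu\in\mathcal M_K$, $\sigma>0$ and $f\in F_m$ with $\|f\|^2\ge\sigma^2G^3\log n$.*

With $a=0$, part (a) is the conclusion of Theorem 1 of JZT with no condition on the jumps. They may be arbitrarily small, arbitrarily large or adjacent. By (b), that conclusion does not extend to $n^a$ change points for any $a\in(0,1/2)$, even with perfect selection. In that range $T_n-\log(1-2a)$ has the standard limit. Part (c) detects waves with $\|f\|^2/\sigma^2$ of order $K^3\log^7n$. Theorem 3(b) will show that, as $K\to\infty$, no test can go below the order $K^3/\log K$.

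### 3.2 Trend testing for array-based data

The multiple-sample statistic of JZT takes the Euclidean norm of the $d$ standardized sums, so it also reacts to negative drift. In the setting of Theorem 1(b) it tends to infinity for fixed $d$, already with about $\log^2n$ known change points (Remark S1). We therefore pool likelihood ratios instead.

Assume $K\le n/32$, put $M=\lfloor n/8\rfloor$, and fix $\alpha\in(0,1)$. Let $P_{S,m}$ be the projection onto $V_S+F_m$, and define
$$
\mathcal L(S,m)=n\sum_{i=1}^d\log\|(I-P_{S,m})y_i\|^2,\qquad
\Lambda_m=\min_{|S|=K}\mathcal L(S,0)-\min_{|S|=K}\mathcal L(S,m).
$$
Thus $\Lambda_m$ is twice the log likelihood ratio for a trend in $F_m$. Set
$$
w_j=\frac n{n-K-1-2j},\qquad E_m=2d\sum_{j\le m}w_j,\qquad s_m=2\Big(d\sum_{j\le m}w_j^2\Big)^{1/2},
$$
$$
\ell=K\log(en/K)+\log(n^2/\alpha),\qquad b=20\sqrt{Kd\ell}+32\ell .
$$
Our statistic is
$$
R_n=\max_{1\le m\le M}\frac{\Lambda_m-E_m-2b}{s_m}. \tag{3.4}
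$$
For independent $\mathrm{Gamma}(d,1)$ variables $\Gamma_j$, put
$$
Z_m=\frac{2\sum_{j\le m}w_j\Gamma_j-E_m}{s_m}. \tag{3.5}
$$
We reject when $R_n>c_\alpha$, where $c_\alpha$ is the $(1-\alpha+\alpha/n)$-quantile of $\max_{m\le M}(Z_m-b/s_m)$. This quantile involves no unknown parameter.

The departure of $\theta=\mu+f$ from the null hypothesis is measured by
$$
\Delta(\theta)=\min_{|S|=K}\ \sum_{i=1}^d n\log\Big(1+\frac{\|(I-P_S)\theta_i\|^2}{n\sigma_i^2}\Big). \tag{3.6}
$$
This is twice the Kullback–Leibler distance to the null family. When it is $o(n)$, it is asymptotically the squared standardized distance from $\theta$ to $\mathcal M_K$.

**Theorem 2.** *Let $1\le K\le n/32$, and let $d\ge1$ be arbitrary.*

*(a) Under $H_0$, $P(R_n>c_\alpha)\le\alpha$ for all $\mu\in\mathcal M_K$ and all $\sigma_1,\dots,\sigma_d$.*

*(b) If $\log K/\log n\to a\in[0,1/2)$, then under $H_0$*
$$
P\{\mathcal N_n(R_n)\le x\}\to\mathcal E_a(x),\qquad P(R_n>c_\alpha)\to\alpha,
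$$
*uniformly in $x$, $d$, $\mu\in\mathcal M_K$ and $\sigma_1,\dots,\sigma_d$.*

*(c) For $\beta,\eta\in(0,1)$ there is $C=C(\alpha,\beta,\eta)$ such that the test has power at least $1-\beta$ whenever $\mu\in\mathcal M_K$, all $f_i\in F_m$ for some $1\le m\le M$, and*
$$
\Delta(\mu+f)\ge(1+\eta)\,s_m\sqrt{2\log\log n}+C\big(\sqrt{md}+b\big). \tag{3.7}
$$

Parts (a) and (c) are nonasymptotic, so they cover fixed $n$ with $d\to\infty$. In that case a separation of order $\sqrt d$ suffices. In general, $b\le C(K\sqrt{d\log n}+K\log n)$ and $s_m\le4\sqrt{md}$. If $m=o(n)$ and $K\log n=o(\sqrt m)$, the right side of (3.7) is
$$
(1+\eta+o(1))\sqrt{8md\log\log n}.
$$

### 3.3 Lower bounds

Now let all $\sigma_i=1$ be known, which can only make testing easier. Write
$$
\Theta(m,\rho)=\{\mu+f:\ \mu\in\mathcal M_K,\ f_i\in F_m\text{ for all }i,\ \Delta(\mu+f)\ge\rho\}.
$$
Call a family of alternatives *undetectable* if, for every sequence of tests of $H_0$, the maximal type I and type II error probabilities have sum at least $1-o(1)$.

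**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $K\le n/32$ and every sequence $d=d_n$.*

*(a) Let $0<a_1<a_2<1$, $\eta\in(0,1)$ and $K\log n=o(n^{a_1})$. Then*
$$
\bigcup_{n^{a_1}\le m\le n^{a_2}}\Theta\big(m,(1-\eta)\sqrt{8md\log\log n}\big)
$$
*is undetectable.*

*(b) If $K\to\infty$, then $\Theta(1,cK/\log K)$ is undetectable. So is $\{\mu+f:\mu\in\mathcal M_K\}$ for the single known trend*
$$
f_1(j)=A\sin(2\pi j/n),\qquad f_2=\dots=f_d=0,
$$
*whenever $0\le A\le cK^{3/2}/\sqrt{n\log K}$.*

*(c) If $K\to\infty$, $K\log n=o(m)$ and $m\le M$, then $\Theta(m,cK\sqrt d/\log^2K)$ is undetectable.*

Three consequences follow from Theorems 2 and 3.

First, if $K\log n=o(n^{a_1/2})$, then $\sqrt{8md\log\log n}$ is the exact adaptive detection boundary over $n^{a_1}\le m\le n^{a_2}$. The proof of (a) uses only $\mu=0$, so neither the unknown jumps nor the unknown variances affect the constant.

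Second, let $K=n^{a+o(1)}$ and $m=n^{a'+o(1)}$ with $0\le a<1$ and $0<a'<1$. If $d$ is fixed or $a<a'$, the smallest detectable value of $\Delta$ is
$$
\sqrt d\;n^{\max(a'/2,\ a)+o(1)}.
$$

Third, for $d=1$, the wave $A\sin(2\pi j/n)$ of fixed amplitude is detected if $K^3\log n=o(n)$, by (3.7) and (S1.6) below. It is undetectable if $n\log n=o(K^3)$.

## 4. Discussion

The null limit of the adaptive Neyman test does not depend on recovering the change points, and for the likelihood ratio version it does not depend on the number of sequences either.

The results have several limitations. Both tests take $K$ as an input. Some bound is unavoidable, because $\mathcal M_{n-1}$ contains every mean. Theorem 1 concerns the selection rule (3.3), and we make no claim about the Lasso-selected set. The errors are assumed independent and Gaussian.

The statistic (3.4) involves a combinatorial search for which we give no efficient algorithm. Its level is preserved if the second minimum in $\Lambda_m$ is replaced by the value at any selected set of size $K$, but the power bound is for the exact minimum. The constants in $b$ are conservative, and we report no numerical study.

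Finally, when the change points dominate, our upper and lower bounds differ by logarithmic factors. When in addition $d\to\infty$ and $K$ exceeds $m$, the dependence on $d$ remains open.

## Supplementary Material

### S1 Proofs of main results

By scale invariance we take all $\sigma_i=1$. Uniform limits are proved along arbitrary sequences of parameters. The constants $c,C>0$ may change between occurrences. We write $S_0$ for a set of size $K$ containing the change points of $\mu$.

Lemma 1 of Laurent and Massart (2000), applied to positive and negative parts, gives the following. If $B$ is symmetric with rank at most $r$ and norm at most $\lambda$, and $\varepsilon$ is standard normal, then
$$
P\{|\varepsilon^TB\varepsilon-\operatorname{tr}B|>C\lambda(\sqrt{rt}+t)\}\le4e^{-t}. \tag{S1.1}
$$

#### S1.1 A Darling–Erdős limit with drift

Discarding the two ends of the frequency range, as we do below, follows Fan and Huang (2001).

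**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with a fixed law having mean zero, variance one and a moment generating function finite near zero. For any $d=d_n$ and $k\le v\le n$, put*
$$
\eta_j=d^{-1/2}\sum_{(j-1)d<l\le jd}\xi_l,\qquad Z_k=\frac{\sum_{j\le k}w_j\eta_j}{(\sum_{j\le k}w_j^2)^{1/2}},
$$
*where $1\le w_1\le\dots\le w_v\le2$ and $w_k-w_1\le8k/n$. Then $E\max_kZ_k^4\le C\log n$.*

*Suppose further that $v\ge n/\log n$, $g\ge1$, $\log g/\log n\to a<1/2$ and $0\le k_0<g^2\log n$. Let $\vartheta_k$ and $r_k$ be random, with all $\vartheta_k\in[c,C]$ with probability tending to one and $\max_k|r_k|\sqrt{n/k}=O_P(1)$. Then*
$$
\mathcal N_n\Big(\max_{k_0<k\le v}\{Z_k-\vartheta_kg/\sqrt k+r_k\}\Big)
$$
*converges in law to $\mathcal E_a$.*

*Proof.* Since $E\eta_j^4\le C$, Doob's inequality bounds $E\max Z_k^4$ over any dyadic block of indices by a constant. Summing over blocks gives the first claim.

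For $k\le g^2/\log n$, the drift is at most $-c\sqrt{\log n}$, while $\max_k(Z_k+r_k)=O_P((\log n)^{1/4})$. These indices can be discarded. The ranges $g^2/\log n<k<g^2\log n$ and $n/\log n<k\le v$ meet $O(\log\log n)$ dyadic blocks. They contribute at most $O_P((\log\log n)^{1/4})=o_P(\sqrt{\log\log n})$ and can also be discarded.

On the remaining range $J=[g^2\log n,\ n/\log n]$, the drift and $r_k$ are $O_P((\log n)^{-1/2})$. Let $\bar Z_k$ be $Z_k$ with unit weights. Summation by parts gives
$$
|Z_k-\bar Z_k|\le C(k/n)\max_j|\bar Z_j|=O_P((\log n)^{-3/4})\quad\text{on }J.
$$
By Komlós, Major and Tusnády (1976), there is a Brownian motion $W$ with
$$
\sup_{t\in\mathbb N}\frac{|\sum_{l\le t}\xi_l-W(t)|}{\log(t+1)}<\infty\quad\text{almost surely}.
$$
The process $W_d(t)=W(dt)/\sqrt d$ is again a standard Brownian motion. Hence, whatever $d$ is,
$$
|\bar Z_k-W_d(k)/\sqrt k|\le O_P(1)\log(k+1)/\sqrt k\quad\text{uniformly in }k.
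$$
The oscillation of $W_d(t)/\sqrt t$ over $[k,k+1]$ obeys the same bound. On $J$, all these errors are $o_P((\log\log n)^{-1/2})$.

By Brownian scaling it remains to consider $Y=\sup_{1\le t\le e^T}W(t)/\sqrt t$, with $T=(1-2a+o(1))\log n$. The classical limit for this supremum (Darling and Erdős, 1956; Leadbetter, Lindgren and Rootzén, 1983, Theorem 12.3.5) is
$$
P\{Y\sqrt{2\log T}-2\log T-\tfrac12\log\log T+\tfrac12\log4\pi\le x\}\to\exp(-e^{-x}).
$$
Substituting $\log T=\log\log n+\log(1-2a)+o(1)$ completes the proof. ∎

#### S1.2 Proof of Theorem 1

*Preliminaries.* Let $\Pi_k$ project onto the first $k$ Fourier vectors, and put $Q=I-P_{\mathcal G}$ and $D_k=Q\Pi_kQ$. If $u$ is in the range of $\Pi_k$, its vector of first differences has norm at most $(2\pi k/n)\|u\|$. The grid cells have length at most $2n/G$, so the discrete Poincaré inequality on each cell gives
$$
\|D_k\|\le\lambda_k:=\min(1,16\pi^2k^2/G^2).
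$$
Let $k_0=\lfloor c_0G\rfloor$ for a small absolute constant $c_0$. The matrix $\Pi_k-D_k$ has rank at most $2G$ and norm at most one. Its trace $\operatorname{tr}(\Pi_kP_{\mathcal G})$ is nondecreasing in $k$ and at least $k(1-\lambda_k)$. Hence the trace lies in $[k_0/2,G]$ for $k\ge k_0$.

For $|S|\le2K$, let $U_S$ be the orthogonal complement of $V_{\mathcal G}$ in $V_{\mathcal G\cup S}$. It has dimension at most $2K$. By (S1.1) and a union bound, the following hold with probability tending to one, for all such $S$ and all $k$:
$$
\begin{gathered}
\|P_{U_S}\varepsilon\|^2\le CK\log n,\qquad \|P_{U_S}D_k\varepsilon\|^2\le C\lambda_k^2K\log n,\\
\varepsilon^TD_k\varepsilon\le C\lambda_k(k+\log n),\qquad
|\varepsilon^T(\Pi_k-D_k)\varepsilon-\operatorname{tr}(\Pi_k-D_k)|\le C\sqrt{G\log n}.
\end{gathered}\tag{S1.2}
$$
We work on this event. Write
$$
\widehat\varepsilon=Q\varepsilon+s+v,\qquad s=Qf,\qquad v=Q\mu-(P_{\widehat S}-P_{\mathcal G})y\in U:=U_{S'\cup S_0}.
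$$
By (3.3), $\|\widehat\varepsilon\|\le\|(I-P_{\mathcal G\cup S_0})y\|\le\|Q\varepsilon+s\|$. Expanding the squares gives
$$
\|v\|\le2\|P_U\varepsilon\|+2\|P_Us\|. \tag{S1.3}
$$

*Parts (a) and (b).* Here $s=0$, so $\|v\|^2\le CK\log n$. In part (b), $v=0$. By (S1.2),
$$
\big|\|\Pi_k\widehat\varepsilon\|^2-\varepsilon^TD_k\varepsilon\big|=|2v^TD_k\varepsilon+v^TD_kv|\le C\lambda_kK\log n .
$$
Both $K\log n$ and $\sqrt{G\log n}$ are $o(G)$. For $c_0$ small enough and $n$ large, it follows that
$$
\begin{aligned}
&\|\Pi_k\widehat\varepsilon\|^2\le Ck^2/G\le k/4, && k\le k_0,\\
&cG\le\|\Pi_k\varepsilon\|^2-\|\Pi_k\widehat\varepsilon\|^2\le2G, && k>k_0.
\end{aligned}\tag{S1.4}
$$

The sum of squares entering $\widehat\sigma^2$ is therefore a $\chi^2_{n'-\lfloor n/4\rfloor}$ variable plus $O(G)$. Subtracting the sample mean removes $\langle\widehat\varepsilon,u\rangle^2$ for a fixed unit vector $u$, which is at most $2\langle Q\varepsilon,u\rangle^2+2\|v\|^2=O_P(G)$. As $G=o(\sqrt n)$, we obtain $\widehat\sigma^2=1+O_P(n^{-1/2})$.

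With probability tending to one, the terms of (2.2) with $k\le k_0$ are negative. For $k>k_0$, the $k$th term multiplied by $\widehat\sigma^2$ equals
$$
\frac{\|\Pi_k\varepsilon\|^2-k}{\sqrt{2k}}-\frac{\vartheta_kG}{\sqrt k}+\sqrt{k/2}\,(1-\widehat\sigma^2),\qquad\vartheta_k\in[c,C].
$$
Lemma 1 with $g=G$ and unit weights proves (a) and (b).

*Part (c).* Constants may now depend on $m$. Put $A^2=\|f\|^2/n$ and $\rho=\|f\|^2/G^2\ge G\log n$. Norms on trigonometric polynomials of degree $m$ are equivalent. Hence the increments of $f$ are at most $CA/n$ in absolute value. On some interval of length $cn$, they have constant sign and absolute value at least $cA/n$. Consequently
$$
\|s\|_\infty\le CA/G,\qquad c\rho\le\|s\|^2\le C\rho,
$$
and $s$ has circular total variation at most $CA$.

The vectors in $U$ are supported on at most $2K$ cells, so $\|P_Us\|^2\le C\rho K/G$. By (S1.3), $\|v\|^2=o(\rho)$.

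The vector $s$ has mean zero. By summation by parts, its Fourier coefficients at frequency $l$ are at most $CA\sqrt n/l$. For $k=\lceil G^2\log n\rceil$, which is $o(n)$, this gives $\|(I-\Pi_k)s\|^2\le CA^2n/k=o(\rho)$.

Moreover, $s^TD_j\varepsilon=O_P(\sqrt\rho)$ for each deterministic $j$, and $v^TD_j\varepsilon=o(\rho)$ by (S1.2). Expanding the squares yields
$$
\|\Pi_k\widehat\varepsilon\|^2=k+O_P(\sqrt k)+(1+o_P(1))\|s\|^2,\qquad
\widehat\sigma^2\le1+O_P(n^{-1/2}+\rho/n).
$$
Since $\sqrt k=o(\rho)$ and $k=o(n)$, the numerator of the $k$th term of (2.2) is at least $c\rho$ with probability tending to one. That term is therefore at least $\min(\rho,n)/\sqrt k\ge c\sqrt{\log n}$, divided by a factor that is $O_P(1)$. Hence $T_n\to\infty$ in probability. ∎

**Remark S1.** In the setting of part (b), (S1.4) shows that the term with $k=k_0$ is at most $-c\sqrt G\le-c\log n$. For fixed $d$, the Euclidean norm of $d$ such terms is at least $c\log n$. This proves the claim at the start of Section 3.2.

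#### S1.3 Proof of Theorem 2

For $|S|=K$ and $m\le M$, we have $\dim(V_S+F_m)=K+1+2m$. Indeed, the first difference of an element of $V_S\cap F_m$ is a trigonometric polynomial of degree at most $m$ with more than $2m$ zeros. The element is therefore constant, hence zero.

**Lemma 2.** *Under $H_0$, for $t>0$, with probability at least $1-n(en/K)^Ke^{-t}$,*
$$
0\le\mathcal L(S_0,m)-\min_{|S|=K}\mathcal L(S,m)\le20\sqrt{Kdt}+32t\qquad\text{for all }0\le m\le M.
$$

*Proof.* Fix $S$ and $m$. Let $P'$ project onto $V_{S\cup S_0}+F_m$, and put
$$
W_i=\|(I-P')y_i\|^2,\qquad U_i=\|(P'-P_{S_0,m})y_i\|^2,\qquad U_i'=\|(P'-P_{S,m})y_i\|^2.
$$
Then $W_i\sim\chi^2_\nu$ with $\nu\ge n/2$, independently of $(U_i,U_i')$. Also $U_i\sim\chi^2_r$ with $r\le K$, and $U_i'$ is noncentral $\chi^2$ with the same $r$. We have
$$
\mathcal L(S_0,m)-\mathcal L(S,m)=\sum_in\log(1+U_i/W_i)-\sum_in\log(1+U_i'/W_i).
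$$
The second sum is stochastically at least as large as the first.

Let $\psi$ be the digamma function. From the moments of the beta distribution, the cumulant generating function of $n\log(1+U_i/W_i)$ has second derivative at $u$ equal to
$$
n^2\{\psi'(z)-\psi'(z+r/2)\},\qquad z=\nu/2-nu.
$$
For $|u|\le1/8$ we have $z\ge n/8\ge4$. Since $|\psi''(z)|\le z^{-2}+2z^{-3}$, this derivative is at most $48K$.

Put $h=\max(\sqrt{96Kdt},16t)$. By Chernoff's bound, the first sum exceeds its mean by more than $h$ with probability at most $e^{-t}$. By stochastic ordering, the second sum falls more than $h$ below that same mean with probability at most $e^{-t}$. A union bound over $S$ and $m$ finishes the proof, as $2(M+1)\le n$. ∎

*Parts (a) and (b).* For each $i$, the ratios
$$
\frac{\|(I-P_{S_0,j})\varepsilon_i\|^2}{\|(I-P_{S_0,j-1})\varepsilon_i\|^2},\qquad 1\le j\le M,
$$
are independent $\mathrm{Beta}((n-K-1-2j)/2,\,1)$ variables. Thus $-n$ times the logarithm of the $j$th ratio is $2w_j$ times a standard exponential variable. Under $H_0$, it follows that
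$$
\mathcal L(S_0,0)-\mathcal L(S_0,m)=E_m+s_mZ_m, \tag{S1.5}
$$
with $(Z_m)$ distributed as in (3.5).

By Lemma 2 with $t=\ell$, with probability at least $1-\alpha/n$ we have $|\Lambda_m-E_m-s_mZ_m|\le b$ for all $m$. On this event,
$$
\max_m(Z_m-3b/s_m)\le R_n\le\max_m(Z_m-b/s_m).
$$
The upper inequality proves (a).

The weights $w_j$ satisfy the assumptions of Lemma 1, and $2\sqrt{md}\le s_m\le4\sqrt{md}$. The quantity $g=b/\sqrt d$ lies between $K$ and $CK\log n$ for every $d$. By Lemma 1, both bounds on $R_n$ have limit $\mathcal E_a$ after applying $\mathcal N_n$. Hence so does $R_n$, and $\mathcal N_n(c_\alpha)$ tends to the $(1-\alpha)$-quantile of $\mathcal E_a$. This proves (b).

*Part (c).* Write $\mathcal L^\varepsilon$ for $\mathcal L$ computed from the noise alone, and put $Y_S=\mathcal L(S,0)-\mathcal L^\varepsilon(S,0)$. We have $\mathcal L(S_0,m)=\mathcal L^\varepsilon(S_0,m)$. Apply Lemma 2 and (S1.5) to the noise, with $t=\ell+\log(3/\beta)$. With probability at least $1-\beta/3$,
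$$
\Lambda_m\ge E_m+s_mZ_m-Cb+\min_SY_S .
$$

Fix $S$. Put $N=n-K-1$ and $\delta_i=\|(I-P_S)\theta_i\|^2$, and let $\Delta_S=\sum_in\log(1+\delta_i/n)$. Then
$$
Y_S=n\sum_i\log\frac{\|h_i+z_i\|^2}{\|z_i\|^2},
$$
where the $z_i$ are independent $N(0,I_N)$ vectors and $\|h_i\|^2=\delta_i$.

Recall that $\chi^2_N(\delta)$ is distributed as $\chi^2_{N+2J}$ with $J\sim\mathrm{Poisson}(\delta/2)$. By Jensen's inequality,
$$
\frac{\partial}{\partial\delta}E\log\chi^2_N(\delta)=E\frac1{N+2J}\ge\frac1{N+\delta}.
$$
Integrating gives $EY_S\ge\Delta_S$.

Let $q=\lceil K\log(en/K)\rceil$. The assumption $K\le n/32$ gives $2\le q\le N/4$. The same Poisson representation shows that
$$
E\{\chi^2_N(\delta)\}^{-q}=2^{-q}E\prod_{l=1}^q(N/2+J-l)^{-1}\le\min(2/N,\,1/\delta)^q\le\Big(\frac3{N+\delta}\Big)^q.
$$
For the bound $1/\delta$ we used $E\{(J+1)\cdots(J+q)\}^{-1}\le(\delta/2)^{-q}$. Direct differentiation gives
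$$
|\nabla Y_S|^2=\sum_i\frac{4n^2\delta_i}{\|h_i+z_i\|^2\|z_i\|^2}.
$$
By the Minkowski and Cauchy–Schwarz inequalities,
$$
\big\||\nabla Y_S|^2\big\|_{L^{q/2}}\le C\sum_i\frac{n\delta_i}{n+\delta_i}\le C\Delta_S .
$$

For $F$ in the Gaussian Sobolev space $W^{1,q}$, one has $\|F-EF\|_{L^q}\le C\sqrt q\,\||\nabla F|\|_{L^q}$ (Pisier, 1986). This applies to $Y_S$, whose singularities are logarithmic and of codimension $N>q$. Thus $\|Y_S-EY_S\|_{L^q}\le C\sqrt{q\Delta_S}$.

There are at most $e^q$ sets $S$. For any $\eta'\in(0,1)$, Markov's inequality therefore shows that, with probability at least $1-\beta/3$,
$$
Y_S\ge\Delta_S-C_\beta\sqrt{q\Delta_S}\ge(1-\eta')\Delta(\theta)-C_{\beta,\eta'}\,q\qquad\text{for all }S.
$$
Also $q\le b$, and $Z_m\ge-\sqrt{3/\beta}$ with probability at least $1-\beta/3$.

Finally,
$$
c_\alpha\le(1+\eta')\sqrt{2\log\log n}+C_{\alpha,\eta'}
$$
uniformly in $K$ and $d$. For large $n$ this follows from Lemma 1 with $g=1$, and for bounded $n$ from its moment bound. Choose $\eta'$ with $(1+\eta')/(1-\eta')\le1+\eta$. Under (3.7), the $m$th term of (3.4) then exceeds $c_\alpha$ with probability at least $1-\beta$. ∎

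#### S1.4 Proof of Theorem 3

It suffices to find two priors, giving mass $1-o(1)$ to the null hypothesis and to the alternative respectively, under which the laws of the data are at $L^1$ distance $o(1)$.

**Lemma 3.** *Let the $f_i$ be independent $N(0,\tau\Sigma)$ vectors, with $0\preceq\Sigma\preceq I$ and $t=\operatorname{tr}\Sigma$. If $\tau\to0$ and $K\log n=o(t)$, then*
$$
\inf_{\mu\in\mathcal M_K}\Delta(\mu+f)\ge(1-o_P(1))\,\tau td .
$$

*Proof.* We have $\|(I-P_S)(\mu_i+f_i)\|\ge\|(I-P_{S\cup S_0})f_i\|$ and $n\log(1+\delta/n)\ge\delta-\delta^2/(2n)$. So the infimum is at least
$$
\sum_i\|f_i\|^2-\max_{|S|\le2K}\sum_i\|P_Sf_i\|^2-\frac1{2n}\sum_i\|f_i\|^4 .
$$
The first term is $(1+o_P(1))\tau td$ by Chebyshev's inequality. The second is $O_P(\tau Kd\log n)$ by (S1.1). The third has mean at most $3\tau^2t^2d/(2n)=o(\tau td)$. ∎

The next lemma exchanges a deterministic shift, in mean or in variance, for rare random jumps. The moment-matching step in its proof is the duality argument of Lepski, Nemirovski and Spokoiny (1999), applied here to Lévy measures.

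**Lemma 4.** *Let $L\ge1$ be an integer, and consider either of the following families of densities:*

*(i) $p_s=N(s,1)$, $s\in\mathbb R$, with $\gamma=1/(8\sqrt L)$;*

*(ii) $p_s=N(0,(1+s)I_d)$, $s\ge0$, with $\gamma=1/(32\sqrt d\,L^2)$.*

*For every $w>0$ there are random variables $X^+$ and $X^-$, nonnegative in case (ii), such that*
$$
P(X^\pm\ne0)\le w,\qquad\|Ep_{X^+}-Ep_{X^-+\gamma w}\|_1\le w2^{-L}.
$$

*Proof.* In case (i), put $\mathcal I=[-1,1]$, $\kappa=L$ and $R=\sqrt L$. In case (ii), put $\mathcal I=[0,1]$, $\kappa=2L^2$ and $R=1/(2\sqrt d)$. In both cases $\gamma=R/(8\kappa)$.

The inequalities of Bernstein and Markov give $|\pi'(0)|\le\kappa\max_{\mathcal I}|\pi|$ for polynomials $\pi$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal I$, of total variation at most one, with $\int\pi\,d\nu=\pi'(0)/\kappa$ for all such $\pi$. In particular, $\nu(\mathcal I)=0$.

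The map $s\mapsto p_s$ extends to an $L^1$-valued holomorphic function near $\{|s|\le R\}$. In the two cases its norm is, respectively,
$$
e^{(\operatorname{Im}s)^2/2}\qquad\text{and}\qquad\Big\{1+\frac{(\operatorname{Im}s)^2}{(1+\operatorname{Re}s)^2}\Big\}^{d/4}.
$$
Both are at most $e^L$ on this disc. The Taylor coefficients $c_j$ at zero thus satisfy $\|c_j\|_1\le e^LR^{-j}$. Hence
$$
r:=\int p_{Rs/8}\,\nu(ds)-\gamma c_1\qquad\text{satisfies}\qquad\|r\|_1\le e^L\sum_{j>L}8^{-j}\le2^{-L}.
$$

Let $X_w^\pm$ be compound Poisson, with Lévy measure the image of $w\nu^\pm$ under $s\mapsto Rs/8$, where $\nu=\nu^+-\nu^-$ is the Jordan decomposition. Then $P(X_w^\pm\ne0)\le w$. Put $D(w)=\|Ep_{X_w^+}-Ep_{X_w^-+\gamma w}\|_1$. A first-order expansion gives $D(w)=w\|r\|_1+o(w)$ as $w\to0$.

Adding $t$ to the parameter convolves $p_s$ with a point mass in case (i), and with $N(0,tI_d)$ in case (ii). Convolution contracts $L^1$, so $D$ is subadditive. Therefore $D(w)\le\lim_{h\to\infty}hD(w/h)=w\|r\|_1$, the limit being over integers $h$. ∎

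We apply Lemma 4 along unit vectors $u_t\in\mathbb R^n$, with weights $w_t$ and independent variables $X_t^\pm$. In case (i), the signal in the first sequence contains the term $X_tu_t$. In case (ii), the $i$th sequence contains $\sqrt{X_t}\,\zeta_{it}u_t$, with independent standard normal $\zeta_{it}$.

The noise component along $u_t$ is independent of the remaining noise, and adding independent terms contracts $L^1$. So replacing $X_t^+$ by $X_t^-+\gamma w_t$, or conversely, changes the law of the data by at most $w_t2^{-L}$. The $u_t$ need not be orthogonal.

We take $L=\lceil2\log_2K\rceil$ and arrange that $\sum_tw_t\le K/16$. One replacement for each $t$ then costs $o(1)$ in total. Moreover, for any fixed choice of signs, at most $K/4$ of the $X_t^\pm$ are nonzero with probability tending to one.

*Part (a).* Let $m_l=\lceil n^{a_1}\rceil\lceil\log n\rceil^l$, and let $J$ be the largest $l$ with $m_l\le n^{a_2}$. Then $\log J\sim\log\log n$. For $1\le l\le J$, let $\Sigma_l$ project onto the frequencies in $(m_{l-1},m_l]$, and put
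$$
D_l=d\operatorname{tr}\Sigma_l,\qquad u=(1-\eta/2)\sqrt{2\log\log n},\qquad\tau_l=u\sqrt{2/D_l}.
$$
Take $\mu=0$, draw $l$ uniformly, and draw the $f_i$ independently from $N(0,\tau_l\Sigma_l)$. Since
$$
\tau_lD_l\sim(1-\eta/2)\sqrt{8m_ld\log\log n},
$$
Lemma 3 shows that this prior concentrates on the alternative.

Under pure noise, the likelihood ratios $\Upsilon_l$ of the $J$ components are independent with mean one. Choose $p\in(1,2)$ with $p(1-\eta/2)^2<1$. Uniformly in $l$,
$$
E\Upsilon_l^p=\big\{(1+\tau_l)^{p-1}(1-(p-1)\tau_l)\big\}^{-D_l/2}=J^{\,p(p-1)(1-\eta/2)^2+o(1)} .
$$
For independent centered variables and $1\le p\le2$, one has $E|\sum\xi_l|^p\le2\sum E|\xi_l|^p$ (von Bahr and Esseen, 1965). Hence
$$
E\Big|J^{-1}\sum_l\Upsilon_l-1\Big|^p\le CJ^{1-p}\max_lE\Upsilon_l^p\to0 .
$$

*Part (b).* Only the first sequence carries a signal. Let $f(j)=A\sin(2\pi j/n)$. Split $\{1,\dots,n\}$ into consecutive blocks of length $h=\lceil2n/K\rceil$, the last possibly shorter. On each block, let $\bar f$ equal the value of $f$ at the first point of the block. Then $\bar f$ has at most $K/2$ jumps.

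Summing the increments of $f$ within blocks gives
$$
f-\bar f=\gamma\sum_tw_tu_t,\qquad\gamma\sum_tw_t\le4A\sqrt h,
$$
where each $u_t$ is a signed normalized indicator of an interval and $\gamma$ is as in Lemma 4(i). So $\sum_tw_t\le K/16$ whenever
$$
A\le A_*:=\frac{\gamma K}{64\sqrt h}\asymp\frac{K^{3/2}}{\sqrt{n\log K}}.
$$
The two random means
$$
\bar f+\sum_tX_t^+u_t\qquad\text{and}\qquad\bar f+\sum_t(X_t^-+\gamma w_t)u_t=f+\sum_tX_t^-u_t
$$
give laws of the data at distance $o(1)$. With probability tending to one, the first lies in $\mathcal M_K$ and the second in $f+\mathcal M_K$. This proves the claim about the known trend.

For the separation, note that $f$ decreases by at least $\pi A/n$ at each step in $[n/3,2n/3]$, which contains at least $n/4$ indices. On any $k$ consecutive ones, its sum of squares about the mean is at least $(\pi A/n)^2(k^3-k)/12$. A set of $2K$ change points cuts this range into at most $3K$ pieces, whose average length is at least $n/(12K)>2$. Convexity gives
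$$
\min_{|S|\le2K}\|(I-P_S)f\|^2\ge cA^2n/K^2 . \tag{S1.6}
$$
With $A=A_*$, we conclude that $\Delta(\mu+f)\ge cK/\log K$ for every $\mu\in\mathcal M_K$.

*Part (c).* Let
$$
\mathcal F(x)=\sum_{|l|\le m}\Big(1-\frac{|l|}{m+1}\Big)e^{\mathrm ilx}
$$
be the Fejér kernel. Define vectors $\phi_j$ by $\phi_j(k)=\mathcal F(2\pi(k-j)/n)/n$, and put $\Sigma=\sum_{j=1}^n\phi_j\phi_j^T$. Its nonzero eigenvalues are $(1-|l|/(m+1))^2$ for $|l|\le m$. Hence $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge m/2$. Its range is $F_m$ plus the constants, and constants can be absorbed into $\mu$.

The closed form of the kernel gives
$$
|\mathcal F(x)|+|\mathcal F'(x)|/m\le Cm(1+m|x|)^{-2},\qquad|x|\le\pi .
$$
Use blocks of length $\lceil n/m\rceil$. On a block at circular distance $l$ blocks from $j$, the supremum and the variation of $\phi_j$ are at most $C(m/n)(1+l)^{-2}$. Summing increments as in part (b), we obtain
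$$
\phi_j=\sum_sa_sg_s,\qquad\sum_s|a_s|\le C\sqrt{m/n},
$$
where the $g_s$ are normalized interval indicators. Now
$$
\phi_j\phi_j^T=\tfrac14\sum_{s,s'}a_sa_{s'}\big\{(g_s+g_{s'})(g_s+g_{s'})^T-(g_s-g_{s'})(g_s-g_{s'})^T\big\}.
$$
Summing over $j$ yields
$$
\Sigma=\sum_{t\in T_+}\beta_tu_tu_t^T-\sum_{t\in T_-}\beta_tu_tu_t^T,\qquad\beta_t>0,\qquad\sum_t\beta_t\le C_1m,
$$
where each $u_t$ is a unit vector with at most four jumps.

With $\gamma$ from Lemma 4(ii), put $\tau=\gamma K/(16C_1m)$ and $w_t=\tau\beta_t/\gamma$. Then $\sum_tw_t\le K/16$. The null prior is
$$
\mu_i=\sum_t\sqrt{X_t}\,\zeta_{it}u_t,
$$
with $X_t=X_t^+$ on $T_+$ and $X_t=X_t^-$ on $T_-$. It lies in $\mathcal M_K$ with probability tending to one.

First replace $X_t^+$ by $X_t^-+\gamma w_t$ for $t\in T_+$. Given the $X_t^-$, the sequences are then independent centered Gaussian vectors with covariance
$$
I+\sum_tX_t^-u_tu_t^T+\gamma\sum_{T_+}w_tu_tu_t^T
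=I+\sum_{T_+}X_t^-u_tu_t^T+\sum_{T_-}(X_t^-+\gamma w_t)u_tu_t^T+\tau\Sigma .
$$
Next replace $X_t^-+\gamma w_t$ by $X_t^+$ for $t\in T_-$. The two rounds change the law of the data by $o(1)$.

The resulting mean is $\mu'+f$. Here $\mu'$ is the null prior with the roles of $X^+$ and $X^-$ exchanged, so it lies in $\mathcal M_K$ with probability tending to one. The $f_i$ are independent $N(0,\tau\Sigma)$ vectors. Since $\tau\to0$, Lemma 3 gives
$$
\Delta(\mu'+f)\ge(1-o_P(1))\,\tau md/2,\qquad\text{and}\qquad\tau md/2\ge cK\sqrt d/\log^2K .
$$
This completes the proof. ∎

## References

[1] Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, 31, 225–251.

[2] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 1012–1041.

[3] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Liu, S. (2022). Near-optimal bounds for testing histogram distributions. arXiv:2207.06596.

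[4] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47, 93–126.

[5] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23, 143–155.

[6] Diskin, S. J. et al. (2008). Adjustment of genomic waves in signal intensities from whole-genome SNP genotyping platforms. *Nucleic Acids Res.*, 36, e126.

[7] Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.*, 91, 674–688.

[8] Fan, J. and Huang, L. (2001). Goodness-of-fit tests for parametric regression models. *J. Amer. Statist. Assoc.*, 96, 640–652.

[9] Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Statist. Soc. B*, 76, 495–580.

[10] Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

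[11] Horváth, L. (1993). The maximum likelihood method for testing changes in the parameters of normal observations. *Ann. Statist.*, 21, 671–680.

[12] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

[13] Jia, S., Zhang, C. and Tang, Y. (2024). Change-point detection with local trend adjustment. *Statistica Sinica*, accepted manuscript SS-2024-0355, doi:10.5705/ss.202024.0355.

[14] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34, 33–58.

[15] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 1302–1338.

[16] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

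[17] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

[18] Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

[19] Olshen, A., Venkatraman, E., Lucito, R. and Wigler, M. (2004). Circular binary segmentation for the analysis of array-based DNA copy number data. *Biostatistics*, 5, 557–572.

[20] Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

[21] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer, Berlin.

[22] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24, 2477–2498.

[23] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 299–303.
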